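\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[compress]{cite}
\usepackage{amsmath,amsfonts,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{notation}{Notation}
\newtheorem*{example}{Counter-Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\xs}{\mathbf{x}}
\newcommand{\us}{\mathbf{u}}
\newcommand{\vs}{\mathbf{v}}
\newcommand{\ds}{\mathbf{d}}
\newcommand{\Us}{\mathbb{U}}
\newcommand{\Ds}{\mathbb{D}}
\newcommand{\rt}{\tilde{r}}
\DeclareMathOperator{\val}{val}
\newcommand{\JR}{J^{\mathrm{R}}}
\newcommand{\JA}{J^{\mathrm{A}}}
\newcommand{\JRA}{J^{\mathrm{RA}}}
\newcommand{\JRAA}{J^{\mathrm{RAA}}}
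\newcommand{\JRR}{J^{\mathrm{RR}}}
\newcommand{\VR}{V_{\mathrm{R}}}
\newcommand{\VA}{V_{\mathrm{A}}}
\newcommand{\VRA}{V_{\mathrm{RA}}}
\newcommand{\VRAA}{V_{\mathrm{RAA}}}
\newcommand{\VRR}{V_{\mathrm{RR}}}

\title{\LARGE \bf
Dual-Objective Value Decompositions with an Adversary:\\
A Short Proof by Fixed-Time Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Hamilton-Jacobi Reachability (HJR) describes safety and goal-reaching tasks through the values of differential games.
Hirsch, Sharpless, and Herbert recently showed that the reach-always-avoid and reach-reach values reduce exactly to standard HJR values, for a finite horizon, continuous target and obstacle functions, a non-anticipative adversary, and the usual assumptions on the dynamics.
The existing proofs assemble an adversary strategy that switches at a time determined by the control.
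We give a shorter proof, under the same hypotheses, that needs no such time.
By the classical dynamic programming principle at a fixed time, the two sides of each identity satisfy the same Bellman recursion, up to an error that does not accumulate.
One backward induction then yields both inequalities of both theorems.
\end{abstract}

\section{INTRODUCTION}

In Hamilton-Jacobi Reachability (HJR), a control task is posed as a game between a controller and a disturbance, and the value of the game records the margin by which the task can be met \cite{survey}.
The values of the reach, avoid, and reach-avoid tasks solve Hamilton-Jacobi equations for which good numerical methods exist \cite{mitchell,margellos,fisac}.
It is therefore useful to express the values of harder tasks in terms of these three.

Sharpless et al.\ \cite{dual} found such expressions for two dual-objective tasks, in discrete time and with one player.
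The reach-always-avoid (RAA) task is to visit a target while staying safe over the entire horizon.
The reach-reach (RR) task is to visit two targets, with the order left free.
Broader one-player specifications are treated in \cite{logic}, and ordered sequences of targets under disturbances in \cite{chen}.

Hirsch, Sharpless, and Herbert \cite{source} proved both decompositions in continuous time against a non-anticipative adversary, with a separate argument for each task.
Their later note \cite{note}, the closest work to ours, obtains the RAA formula from a general theorem on a reach-avoid task followed by a downstream task.
It handles unordered targets through a second theorem on lattice combinations of such tasks.
In both papers, the adversary changes strategy at a hitting time that depends on the control.
This is the first time a target function reaches a downstream value in \cite{source}, and the first time it reaches a fixed level in \cite{note}.
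One then checks that the combined strategy is non-anticipative, distinguishes cases according to whether the switch occurs, and proves the reverse inequality by a different construction.

In this work, we prove the two theorems of \cite{source} by comparing value functions directly.
We show that the composite value and its proposed decomposition both satisfy the reach-avoid Bellman recursion on a fine time grid, with the target raised by at most $\ep$.
Errors in the target combine by a maximum rather than a sum, so the two functions differ by at most $\ep$, however many steps are taken.
Strategies appear only in the classical dynamic programming principle at a fixed time \cite{evans}, whose proof we include.

The tools are familiar.
The reach-avoid recursion appears in \cite{fisac,hsu}, and comparison through a monotone one-step operator is the usual method for approximation schemes \cite{barles}.
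Our contribution is the observation that they suffice here.
The decompositions themselves are due to \cite{dual,source}, and we do not reprove the more general results of \cite{note}.

\textbf{Contributions:} under the hypotheses of \cite{source} (finite horizon, continuous target and obstacle functions, and Assumptions \ref{as:f} and \ref{as:compact} below), (i) we give one short argument, free of hitting times, for both inequalities of both decompositions, and (ii) we read off from it an error bound for the recursion that tests the target only at sample times.

\textbf{Structure:} Section \ref{sec:setup} recalls the game and its standard properties.
Section \ref{sec:tasks} defines the composite tasks.
Section \ref{sec:theory} states the theorems and the idea of the proof, and Section \ref{sec:application} gives the error bound.
Complete proofs are in the appendix.

\section{HJR Setup and Background}\label{sec:setup}

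\begin{notation}
We write $a \wedge b = \min\{a,b\}$ and $a \vee b = \max\{a,b\}$.
Bold letters denote signals.
A final time $T \in \R$ is fixed, and $z = (x,t)$ denotes a point of $\Omega := \R^n \times (-\infty,T]$.
\end{notation}

\subsection{Setup}

The state evolves according to
\begin{equation}\label{eq:dyn}
\dot{\xs}(\tau) = f(\xs(\tau),\us(\tau),\ds(\tau),\tau),
\end{equation}
with control values in $\mathcal{U}$ and disturbance values in $\mathcal{D}$.
The following assumptions, taken from \cite{source}, are in force throughout.

\begin{assumption}\label{as:f}
The map $f:\R^n \times \mathcal{U} \times \mathcal{D} \times \R \to \R^n$ is continuous.
Uniformly in $(u,d,\tau)$, it is Lipschitz in $x$ on bounded sets and satisfies $\|f(x,u,d,\tau)\| \le K(1+\|x\|)$ for a constant $K$.
\end{assumption}

\begin{assumption}\label{as:compact}
Both $\mathcal{U}$ and $\mathcal{D}$ are nonempty compact subsets of Euclidean spaces.
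\end{assumption}

Let $\Us_t$ and $\Ds_t$ consist of the measurable maps from $[t,T)$ into $\mathcal{U}$ and $\mathcal{D}$, respectively.

\begin{definition}[Non-Anticipativity \cite{elliott}]
A map $\sigma:\Us_t \to \Ds_t$ is \textbf{non-anticipative} if, for every $b \in [t,T)$, controls that agree a.e.\ on $[t,b)$ have images that agree a.e.\ on $[t,b)$.
The set of these strategies is $\Sigma_t$.
\end{definition}

Given $z = (x,t)$ and $(\us,\ds) \in \Us_t \times \Ds_t$, equation \eqref{eq:dyn} has a unique Carath\'eodory solution on $[t,T]$ with $\xs(t) = x$.
We call $\xi(\tau) := (\xs(\tau),\tau)$ a \emph{trajectory from $z$}, and we write $\xi_z^{\us,\sigma}$ for it when $\ds = \sigma[\us]$.
For $s \in [t,T]$, the \emph{tail} $\xi^s := \xi|_{[s,T]}$ is a trajectory from $\xi(s)$.
When $t = T$, the signals are empty and the only trajectory is the point $z$.
By Gr\"onwall's inequality, the trajectories from a given point lie in one compact subset of $\Omega$ and share a Lipschitz constant.

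\subsection{Payoffs and values of the basic tasks}

For a function $\Phi$ of the trajectories from $z = (x,t)$, put
\begin{equation*}
\val_z[\Phi] := \inf_{\sigma \in \Sigma_t} \sup_{\us \in \Us_t} \Phi(\xi_z^{\us,\sigma}).
\end{equation*}
This operator is monotone in $\Phi$.
Continuous nondecreasing maps commute with infima and suprema, so for $c \in \R$,
\begin{equation}\label{eq:const}
\val_z[c \star \Phi] = c \star \val_z[\Phi], \qquad \star \in \{\wedge,\vee,+\}.
\end{equation}
A \emph{payoff} $J$ assigns a number to every trajectory, whatever its starting point.
Its \emph{value function} is $z \mapsto \val_z[J]$.

Let $r,q:\Omega \to \R$ be continuous target and obstacle functions.
For a trajectory $\xi$ on $[t,T]$, the safety margin up to time $s$ is
\begin{equation*}
Q_s(\xi) := \min_{\tau \in [t,s]} q(\xi(\tau)).
\end{equation*}
The reach, avoid, and reach-avoid payoffs are
\begin{align*}
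\JR[r](\xi) &:= \max_{\tau \in [t,T]} r(\xi(\tau)), \qquad \JA[q](\xi) := Q_T(\xi),\\
\JRA[r,q](\xi) &:= \max_{\tau \in [t,T]} \big( r(\xi(\tau)) \wedge Q_\tau(\xi) \big).
\end{align*}
Their value functions are $\VR[r]$, $\VA[q]$, and $\VRA[r,q]$.
We also allow $q \equiv +\infty$ in $Q_s$ and $\JRA$, in which case $\VRA[r,q] = \VR[r]$.

\subsection{Two standard facts}

First, $\VR[r]$ and $\VA[q]$ are continuous whenever $r,q:\Omega \to \R$ are; see \cite{bardi} and \cite[Lemmas 1 and 3]{gra}.
This fact is also used in \cite{source}.
For us it is only a convenience (see Remark \ref{rem:cont}).

The second fact concerns the Bellman backup from a fixed time $s$, defined for $z = (x,t)$ with $t \le s \le T$ by
\begin{equation*}
B_sU(z) := \val_z\big[ Q_s(\xi) \wedge U(\xi(s)) \big].
\end{equation*}

\begin{lemma}[Dynamic programming]\label{lem:dpp}
Let $J$ be a payoff whose value function $V$ is finite.
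For $z = (x,t) \in \Omega$ and $s \in [t,T]$,
\begin{equation}\label{eq:dpp}
\val_z\big[ Q_s(\xi) \wedge J(\xi^s) \big] = B_sV(z).
\end{equation}
\end{lemma}

The argument is that of \cite[Theorem 3.1]{evans}, and we recall it in the appendix.
A version for general continuous payoffs is \cite[Theorem 1]{gra}.

\section{Composite Tasks: RAA and RR}\label{sec:tasks}

\subsection{Payoffs and value functions}

For continuous $r,q,r_1,r_2:\Omega \to \R$, the composite payoffs are
\begin{align*}
\JRAA[r,q] &:= \JR[r] \wedge \JA[q],\\
\JRR[r_1,r_2] &:= \JR[r_1] \wedge \JR[r_2].
\end{align*}
Their value functions are $\VRAA[r,q]$ and $\VRR[r_1,r_2]$.
All five value functions agree with those of \cite{source}, including at $t = T$.
They are finite because the trajectories from any one point stay in a compact set.

\subsection{What the adversary changes}

With the controller alone, $\val_z$ is a supremum and commutes with the maximum of two payoffs.
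With an adversary it does not.
This is why the RR value can exceed the values of both fixed visiting orders \cite[Section III-B]{source}.
The effect is already visible for terminal payoffs.

\begin{example}
Take $\dot{\xs} = \ds$, $\mathcal{D} = [-1,1]$, $T = 1$, and $z = (0,0)$.
The payoffs $\xs(1)$ and $-\xs(1)$ each have value $-1$, whereas their maximum has value $0$.
\end{example}

By \eqref{eq:const}, the exchange remains valid when one of the two payoffs is a constant.
Over a short time step, a continuous target function is nearly constant, whatever the players do.
We can therefore work one short step at a time and use only \eqref{eq:const}.

\section{Theoretical Results}\label{sec:theory}

We begin with the RAA task.

\begin{theorem}[{\cite[Theorem 1]{source}}]\label{thm:raa}
Under Assumptions \ref{as:f} and \ref{as:compact}, let $r,q:\Omega \to \R$ be continuous, and set $\rt := r \wedge \VA[q]$.
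Then
\begin{equation*}
\VRAA[r,q] = \VRA[\rt,q] \quad \text{on } \Omega.
\end{equation*}
\end{theorem}

Thus one avoid computation and one reach-avoid computation give the RAA value.
The RR value takes three reach computations.

\begin{theorem}[{\cite[Theorem 2]{source}}]\label{thm:rr}
Under Assumptions \ref{as:f} and \ref{as:compact}, let $r_1,r_2:\Omega \to \R$ be continuous, and set
\begin{equation*}
\rt := \big(r_1 \wedge \VR[r_2]\big) \vee \big(r_2 \wedge \VR[r_1]\big).
\end{equation*}
Then
\begin{equation*}
\VRR[r_1,r_2] = \VR[\rt] \quad \text{on } \Omega.
\end{equation*}
\end{theorem}

The appendix proves the two theorems together, using the notation
\begin{equation}\label{eq:cases}
\begin{aligned}
&\text{RAA:} && J := \JRAA[r,q], \quad g := r;\\
&\text{RR:} && J := \JRR[r_1,r_2], \quad g := r_1 \vee r_2, \quad q :\equiv +\infty.
\end{aligned}
\end{equation}
Let $V$ be the value function of $J$, and let $W := \VRA[\rt,q]$.
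Each theorem then says that $V = W$.

The idea is as follows.
In both cases the modified target is simply $\rt = g \wedge V$.
Where $V \le g$, we therefore have $V = \rt$.
Where $V > g$, the targets are too low to matter over the next short step, so $V$ equals its own backup.
These are the two branches of the reach-avoid recursion $U = \rt \vee B_sU$, which $W$ also satisfies up to a small error.

\section{Application to Sampled Bellman Recursions}\label{sec:application}

The same proof bounds what is lost by testing the modified target only at finitely many times.

\begin{corollary}\label{cor:sampled}
In the setting of either theorem, with the notation \eqref{eq:cases}, fix $z_0 = (x_0,t_0)$, times $t_0 < \dots < t_N = T$, and $\ep \ge 0$.
Suppose that along every trajectory from $z_0$, the function $g$ varies by at most $\ep$ on each $[t_k,t_{k+1}]$.
Define $\hat{V} := \rt$ at time $T$ and, recursively, $\hat{V} := \rt \vee B_{t_{k+1}}\hat{V}$ at time $t_k$.
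Then
\begin{equation*}
\hat{V}(z_0) \le V(z_0) \le \hat{V}(z_0) + \ep.
\end{equation*}
\end{corollary}

The sampled recursion is thus conservative, and its error does not grow with $N$.
If $g$ changes at rate at most $L$ along these trajectories and the steps have length at most $h$, the error is at most $Lh$.
The bound assumes that $\rt$ and each backup are computed exactly.

\section{Conclusions}

For a finite horizon and continuous data, the adversarial RAA and RR decompositions follow from fixed-time dynamic programming and the identity $\rt = g \wedge V$.
The main argument uses the minimax structure only through monotonicity, the rule \eqref{eq:const}, and the two standard facts of Section \ref{sec:setup}.
It does not display the two-phase adversary strategies built in \cite{source,note}, which remain the tool to use when such a strategy is wanted.
A natural next question is which other rules of the one-player algebra in \cite{logic} can be checked by the same one-step comparison.

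\appendix

We first recall the classical proof of Lemma \ref{lem:dpp}.
The time $s$ is fixed in it, and $\us \oplus \vs$ denotes the signal equal to $\us$ before $s$ and to $\vs$ from $s$ on.

\begin{proof}[Proof of Lemma \ref{lem:dpp}]
Write $\Phi(\xi) := Q_s(\xi) \wedge J(\xi^s)$ and $\Psi(\xi) := Q_s(\xi) \wedge V(\xi(s))$.
We must show that $\val_z[\Phi] = \val_z[\Psi]$.

\noindent($\ge$)
Fix $\sigma \in \Sigma_t$ and $\us \in \Us_t$.
As $\vs$ ranges over $\Us_s$, the trajectories $\xi_z^{\us \oplus \vs,\sigma}$ all agree with $\xi_z^{\us,\sigma}$ on $[t,s]$.
Their tails are generated by the strategy $\vs \mapsto \sigma[\us \oplus \vs]|_{[s,T)}$, which lies in $\Sigma_s$.
By the definition of $V$,
\begin{equation}\label{eq:restrict}
\Psi(\xi_z^{\us,\sigma}) \le \sup_{\vs \in \Us_s} \Phi(\xi_z^{\us \oplus \vs,\sigma}).
\end{equation}
Take the supremum over $\us$ and the infimum over $\sigma$.

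\noindent($\le$)
Fix $\alpha \in \Sigma_t$ and $\delta > 0$.
For each point $y$ at time $s$, choose $\beta_y \in \Sigma_s$ that ensures $J \le V(y) + \delta$ from $y$.
Set
\begin{equation*}
\sigma[\us] := \alpha[\us] \oplus \beta_y[\us|_{[s,T)}], \qquad y := \xi_z^{\us,\alpha}(s).
\end{equation*}
Then $\sigma \in \Sigma_t$, because $\alpha$ and each $\beta_y$ are non-anticipative and controls that agree a.e.\ before $s$ give the same $y$.
Moreover, $\Phi(\xi_z^{\us,\sigma}) \le \Psi(\xi_z^{\us,\alpha}) + \delta$ for every $\us$.
Take the supremum over $\us$ and the infimum over $\alpha$, and let $\delta \to 0$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:raa} and \ref{thm:rr}]
We use the notation \eqref{eq:cases} and write $\tilde{J} := \JRA[\rt,q]$, so that $V$ and $W$ are the value functions of $J$ and $\tilde{J}$.

\smallskip
\noindent\emph{Step 1: the modified target.}
We claim that
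\begin{equation}\label{eq:key}
\rt = g \wedge V.
\end{equation}
Every trajectory from $z$ has $\JR[r] \ge r(z)$, and hence
\begin{equation*}
r(z) \wedge \JRAA[r,q] = r(z) \wedge \JA[q].
\end{equation*}
Applying $\val_z$ and \eqref{eq:const} gives \eqref{eq:key} for RAA.
For RR, the same reasoning gives $r_1 \wedge V = r_1 \wedge \VR[r_2]$ and $r_2 \wedge V = r_2 \wedge \VR[r_1]$, and the maximum of these identities is \eqref{eq:key}.

Since $J \le q(z)$ on trajectories from $z$, we have $\rt \le V \le q$.
At time $T$ we also have $V \le g$ and $W = \rt \wedge q$, so $V = \rt = W$ there.

\smallskip
\noindent\emph{Step 2: a common recursion.}
Fix $z_0 = (x_0,t_0)$ with $t_0 < T$, and fix $\ep > 0$.
The trajectories from $z_0$ are uniformly Lipschitz and lie in a compact set, on which $g$ and $\rt$ are uniformly continuous.
We can thus choose $t_0 < \dots < t_N = T$ so that, along all of them, $g$ and $\rt$ vary by at most $\ep$ on each $[t_k,t_{k+1}]$.
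Let $Z_k$ be the set of points these trajectories occupy at time $t_k$.

Let $k < N$, $z \in Z_k$, and $s := t_{k+1}$.
We claim that both $U = W$ and $U = V$ satisfy
\begin{equation}\label{eq:bellman}
\rt(z) \vee B_sU(z) \le U(z) \le (\rt(z) + \ep) \vee B_sU(z).
\end{equation}
Let $\xi$ be any trajectory from $z$.
It is the tail of a trajectory from $z_0$, so it obeys the bounds just chosen, and $\xi(s) \in Z_{k+1}$.

For $W$, split the maximum that defines $\tilde{J}(\xi)$ at $s$.
The times $\tau \ge s$ contribute exactly $Q_s(\xi) \wedge \tilde{J}(\xi^s)$.
The times $\tau \le s$ contribute at least $\rt(z) \wedge q(z) = \rt(z)$ and at most $\rt(z) + \ep$.
Applying $\val_z$ to the resulting bounds on $\tilde{J}$, and using \eqref{eq:const} and \eqref{eq:dpp}, gives \eqref{eq:bellman}.

For $V$, put $c := g(z) + \ep$.
Each target function $\rho$ that occurs in $J$ is at most $c$ along $\xi$ up to time $s$, so
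\begin{equation*}
\JR[\rho](\xi^s) \le \JR[\rho](\xi) \le c \vee \JR[\rho](\xi^s).
\end{equation*}
The payoff $J(\xi)$ is the minimum of these reach payoffs and of $Q_T(\xi) = Q_s(\xi) \wedge Q_T(\xi^s)$.
Since $\vee$ distributes over $\wedge$,
\begin{equation}\label{eq:split}
Q_s(\xi) \wedge J(\xi^s) \le J(\xi) \le c \vee \big(Q_s(\xi) \wedge J(\xi^s)\big).
\end{equation}
By \eqref{eq:const} and \eqref{eq:dpp}, it follows that
\begin{equation*}
B_sV(z) \le V(z) \le (g(z) + \ep) \vee B_sV(z).
\end{equation*}
This gives \eqref{eq:bellman}: by \eqref{eq:key}, we have $\rt(z) \le V(z)$, and $V(z) \le g(z) + \ep$ implies $V(z) \le \rt(z) + \ep$.

\smallskip
\noindent\emph{Step 3: backward induction.}
By Step 1, $V \le W + \ep$ on $Z_N$.
Suppose this holds on $Z_{k+1}$, and let $z \in Z_k$ and $s = t_{k+1}$.
Monotonicity and \eqref{eq:const} give $B_sV(z) \le B_sW(z) + \ep$, so by \eqref{eq:bellman},
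\begin{equation*}
V(z) \le (\rt(z) + \ep) \vee (B_sW(z) + \ep) \le W(z) + \ep.
\end{equation*}
Hence $V(z_0) \le W(z_0) + \ep$.
Both functions satisfy \eqref{eq:bellman}, so their roles can be exchanged.
As $\ep$ was arbitrary, $V(z_0) = W(z_0)$.
\end{proof}

\begin{remark}\label{rem:cont}
The quoted continuity of $\VR$ and $\VA$ can be avoided if the maximum in $\tilde{J}$ is read as a supremum.
It was used only for the upper bound on $W$ in \eqref{eq:bellman}, and thus only for $W \le V$.
To obtain that inequality directly, note that the left inequality in \eqref{eq:split} holds for every trajectory and every $s$.
Together with $\rt \le V$ and \eqref{eq:restrict}, it shows that each $\xi = \xi_z^{\us,\sigma}$ satisfies
\begin{equation*}
\rt(\xi(s)) \wedge Q_s(\xi) \le \sup_{\us' \in \Us_t} J(\xi_z^{\us',\sigma}), \qquad s \in [t,T].
\end{equation*}
Taking the supremum over $s$ and $\us$, and then the infimum over $\sigma$, gives $W(z) \le V(z)$.
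\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:sampled}]
The proof of \eqref{eq:bellman} for $V$ used only the bound on the variation of $g$, so it applies to the given times.
By definition, $\hat{V}$ satisfies \eqref{eq:bellman} with $\ep = 0$, and $\hat{V} = V$ at time $T$.
The induction of Step 3 gives $V(z_0) \le \hat{V}(z_0) + \ep$.
With the roles exchanged and $\ep = 0$, it gives $\hat{V}(z_0) \le V(z_0)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{survey}
S.~Bansal, M.~Chen, S.~Herbert, and C.~J. Tomlin, ``Hamilton-Jacobi reachability: A brief overview and recent advances,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2017.

\bibitem{mitchell}
I.~M. Mitchell, A.~M. Bayen, and C.~J. Tomlin, ``A time-dependent Hamilton-Jacobi formulation of reachable sets for continuous dynamic games,'' \emph{IEEE Trans. Automatic Control}, vol.~50, no.~7, 2005.

\bibitem{margellos}
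K.~Margellos and J.~Lygeros, ``Hamilton-Jacobi formulation for reach-avoid differential games,'' \emph{IEEE Trans. Automatic Control}, vol.~56, no.~8, 2011.

\bibitem{fisac}
J.~F. Fisac, M.~Chen, C.~J. Tomlin, and S.~S. Sastry, ``Reach-avoid problems with time-varying dynamics, targets and constraints,'' in \emph{Hybrid Systems: Computation and Control}, 2015.

\bibitem{dual}
W.~Sharpless, D.~Hirsch, S.~Tonkens, N.~Shinde, and S.~Herbert, ``Dual-objective reinforcement learning with novel Hamilton-Jacobi-Bellman formulations,'' arXiv:2506.16016, 2025.

\bibitem{logic}
W.~Sharpless, O.~So, D.~Hirsch, S.~Herbert, and C.~Fan, ``Bellman value decomposition for task logic in safe optimal control,'' arXiv:2602.19532, 2026.

\bibitem{chen}
Y.~Chen, S.~Li, and X.~Yin, ``Control synthesis for multiple reach-avoid tasks via Hamilton-Jacobi reachability analysis,'' arXiv:2509.10896, 2025.

\bibitem{source}
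D.~Hirsch, W.~Sharpless, and S.~Herbert, ``Exact decomposition of adversarial dual-objective value functions, with applications to optimal drug dosing,'' arXiv:2607.14023, 2026.

\bibitem{note}
D.~Hirsch, W.~Sharpless, and S.~Herbert, ``Exact decomposition of value functions for two-player games in Hamilton-Jacobi reachability,'' arXiv:2608.27654, 2026.

\bibitem{evans}
L.~C. Evans and P.~E. Souganidis, ``Differential games and representation formulas for solutions of Hamilton-Jacobi-Isaacs equations,'' \emph{Indiana Univ. Math. J.}, vol.~33, no.~5, 1984.

\bibitem{hsu}
K.-C. Hsu, V.~Rubies-Royo, C.~J. Tomlin, and J.~F. Fisac, ``Safety and liveness guarantees through reach-avoid reinforcement learning,'' in \emph{Robotics: Science and Systems}, 2021.

\bibitem{barles}
G.~Barles and P.~E. Souganidis, ``Convergence of approximation schemes for fully nonlinear second order equations,'' \emph{Asymptotic Analysis}, vol.~4, no.~3, 1991.

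\bibitem{elliott}
R.~J. Elliott and N.~J. Kalton, \emph{The Existence of Value in Differential Games}, Mem. Amer. Math. Soc., no.~126, 1972.

\bibitem{bardi}
M.~Bardi and I.~Capuzzo-Dolcetta, \emph{Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations}. Birkh\"auser, 1997.

\bibitem{gra}
D.~Hirsch, W.~Sharpless, D.~Lee, and S.~Herbert, ``Extending and unifying the fundamental tasks of Hamilton-Jacobi reachability analysis,'' arXiv:2608.18060, 2026.

\end{thebibliography}

\end{document}
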